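# Separating Confidence from Voting in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The CDF certificate of Kumar, Levine, Feizi and Goldstein uses the whole distribution of a base classifier's confidence scores. On a given network it improves on the certificate that uses only their mean. We ask whether it keeps an advantage over ordinary voting when each method may choose its own base classifier.

At a fixed noise level, the advantage can be unbounded. If a finite data set lies in a ball of radius $D$ and its classes are $\Delta$ apart, the exact CDF method certifies every radius below $\Delta^2/4D$, at *every* noise level and in every dimension. This bound is sharp. For two classes we determine the large-noise limit: it is half a distance between cumulant generating functions, whereas voting falls to the margin of the best linear separator. With $N$ samples, the largest possible ratio of the two optimal radii is $\Theta(\sqrt{N/\log N})$.

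The finite-sample advantage disappears asymptotically if voting may lower the noise level. We give an explicit conversion from scores to votes that loses only a factor $1+O(1/\sqrt{\log N})$ in the radius.

## 1 Introduction

Randomized smoothing certifies a prediction by evaluating a base classifier on noisy copies of the input. In its standard form, each copy casts one vote [1]. Kumar et al. [2] record a confidence score instead, and use the distribution of these scores to bound their average after an attack. When the score is the margin of one class over the others, a positive bound certifies the label. Their experiments show a clear gain over a bound based on the mean score.

That comparison holds the network fixed. It leaves open whether the gain could be matched by voting with a better base classifier. We therefore optimize both methods over all base classifiers, and ask what radius each can certify simultaneously at all points of a data set.

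Consider three points on a line, labelled $+,-,+$. As the noise grows, the Gaussian around the middle point approaches a mixture of the other two, so quickly that the best voting radius tends to zero. The tails remain different, because a sample far to the right is much more likely to come from the right-hand point. A score can weight such samples heavily, and the CDF certificate can use that weighting. We show that it certifies every radius below half the spacing, however large the noise.

We prove three main results.

1. With exact score distributions, the CDF radius has a positive lower bound independent of the noise. For two classes we find the best such bound for every data set (Theorem 2).
2. With finitely many samples and a common noise level, we determine the largest advantage over voting up to a constant factor (Theorem 5).
3. Every finite-sample CDF certificate yields a voting certificate of asymptotically the same radius at a lower noise level (Theorem 6). The conversion does not depend on the data.

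**Related work:** The loss of accuracy under smoothing has been studied for restricted hypothesis classes and particular training rules [3, 4]. Mohapatra et al. [5] show that the decision regions of a fixed hard classifier can shrink and vanish as the noise grows. Additional queries can strengthen the certificate of a fixed classifier [6]. In conformal prediction, CDF bounds have been replaced by a single binary certificate for a thresholded score [7].

The closest mechanism is a base classifier that may abstain [8, 9, 10], which corresponds to a margin taking the values $-1,0,1$. Our finite-sample examples use such margins. Proposition 3 shows that general scores can be stronger by an unbounded factor. To our knowledge, none of these works compares the optimal radii of the two methods. Baader et al. [11] ask an analogous expressivity question for interval bounds.

Several of our tools come from elsewhere. The CDF bound is an instance of Wang's distortion operator [12]. Differences of exponential sums are known universal approximators [13]. Normalized cumulant generating functions appear in the theory of monotone additive statistics [14]. We also use the sparse Gaussian mixtures of Ingster [15] and the noise stability inequality of Borell [16].

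## 2 Background and Notation

Let $G\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$. Write $\Phi$ and $\varphi$ for the distribution function and density of $Z$, and set
$$\Psi_r(p)=\Phi(\Phi^{-1}(p)+r),\qquad \lambda(s)=\varphi(s)/\Phi(-s).$$
We use the following standard facts. The function $\Psi_r$ is concave for $r\ge0$, and $1-\Psi_r(p)=\Psi_{-r}(1-p)$. The function $\lambda$ is increasing and 1-Lipschitz, with $s\le\lambda(s)\le s+1$ for $s\ge0$. Also $(\log\Phi)'(z)=\lambda(-z)$.

A *score function* is a measurable map $h$ from $\mathbb R^d$ to the probability simplex on $k$ classes. Its margins are $m_i=h_i-\max_{j\ne i}h_j$. For a random variable $Y\in[-1,1]$, define
$$L_r^\epsilon(Y)=-1+\int_{-1}^1\Psi_{-r}\big((\mathbb P(Y>s)-\epsilon)_+\big)\,ds,\qquad L_r=L_r^0. \tag{1}$$
Theorem 2 of [2], with an arbitrarily fine grid of thresholds, states that
$$\mathbb E\,m_i(x'+\sigma G)\ge L_{R/\sigma}\big(m_i(x+\sigma G)\big)\quad\text{whenever }\|x'-x\|\le R.$$
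A positive right side certifies class $i$. The *tolerance* $\epsilon$ accounts for sampling error, as explained in Section 4.

If $u$ is nondecreasing and $u(Z)$ has the law of $Y$, then
$$L_r(Y)=\mathbb E\,u(Z-r)=\int_0^1\Psi_{-r}(\mathbb P(Y>s))\,ds-\int_0^1\Psi_r(\mathbb P(Y<-s))\,ds. \tag{2}$$
The first equality also defines $L_r$ for all square-integrable $Y$. By the rearrangement inequality, $L_r(Y)$ is the minimum of $\mathbb E[YW]$ over couplings in which $W$ has the law of $e^{-rZ-r^2/2}$. Hence $L_r$ is monotone, positively homogeneous and superadditive.

A *data set* $S$ is a finite subset of $\mathbb R^d$ with labels $y(x)$, not all equal. Let $\Delta$ be the least distance between differently labelled points, and let $D$ be the radius of the smallest ball containing $S$. Put $Y_x=m_{y(x)}(x+\sigma G)$. We compare
$$R^\epsilon_{\rm cdf}(S,\sigma)=\sup\{R\ge0:\text{ some }h\text{ has }L^\epsilon_{R/\sigma}(Y_x)>0\text{ for all }x\in S\},$$
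$$R^\epsilon_{\rm vote}(S,\sigma)=\sup_g\min_{x\in S}\ \sigma\,\Phi^{-1}\big((\mathbb P(g(x+\sigma G)=y(x))-\epsilon)_+\big).$$
Here $g$ ranges over hard classifiers with $k$ labels, and its radius is that of [1]. Empty or negative suprema count as zero. We omit the superscript when $\epsilon=0$.

One-hot scores show that $R^\epsilon_{\rm vote}\le R^\epsilon_{\rm cdf}$. Allowing random $g$ does not change $R^\epsilon_{\rm vote}$: under finitely many atomless measures, the label probabilities of a random rule can all be matched by one deterministic rule [17]. For two classes, $R_{\rm vote}$ is therefore also the best radius given by the mean-based bound of [2].

When $k=2$, we call the classes $A$ and $B$. The letters $\mu$ and $\nu$ denote probability measures on $A$ and $B$, respectively.

## 3 Certifying a Data Set at a Fixed Noise Level

### 3.1 A baseline using votes

Under large noise, voting can do no better than a linear classifier. The following statement is a consequence of the first-order expansion of total variation under Gaussian smoothing, a special case of the asymptotics in [18]. Appendix A gives the short proof.

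**Theorem 1.** *For two classes,*
$$\lim_{\sigma\to\infty}R_{\rm vote}(S,\sigma)=\tfrac12\operatorname{dist}(\operatorname{conv}A,\operatorname{conv}B).$$

In particular, the limit is zero unless the data are linearly separable.

### 3.2 The CDF certificate

Let $K_\mu(\xi)=\log\int e^{\langle\xi,a\rangle}d\mu(a)$, and define
$$\kappa(\mu,\nu)=\sup_{\xi\ne0}\frac{|K_\mu(\xi)-K_\nu(\xi)|}{\|\xi\|}.$$

**Theorem 2.**

*(a) For any number of classes, any dimension and every $\sigma>0$,*
$$R_{\rm cdf}(S,\sigma)\ge\frac{\Delta^2}{4D}.$$

*(b) For two classes,*
$$\inf_{\sigma>0}R_{\rm cdf}(S,\sigma)=\lim_{\sigma\to\infty}R_{\rm cdf}(S,\sigma)=\tfrac12\inf_{\mu,\nu}\kappa(\mu,\nu).$$

As $\xi\to0$, the ratio defining $\kappa$ compares only the means of $\mu$ and $\nu$. Keeping just this part of the supremum would give the formula in Theorem 1. The rest of the supremum measures what the score distribution adds.

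The next proposition, proved in Appendix B, evaluates the formula in two cases and compares it with abstention.

**Proposition 3.** *Suppose there are two classes.*

*(a) If $S$ is collinear, then $R_{\rm cdf}(S,\sigma)=\Delta/2$ for every $\sigma$.*

*(b) If $S$ is a regular $2n$-gon with alternating labels, $n\ge2$, then $\lim_{\sigma\to\infty}R_{\rm cdf}(S,\sigma)=\Delta^2/4D$.*

*(c) Let $S$ consist of $n\ge3$ equally spaced collinear points with alternating labels, and let $\sigma\ge(n-1)\Delta$. A score function with margins in $\{-1,0,1\}$ certifies a common radius of at most $5\Delta/(2n-4)$.*

Part (b) shows that Theorem 2(a) is sharp for arbitrarily small values of $\Delta/D$. On the alternating line under large noise, voting certifies a vanishing radius and abstention certifies $O(\Delta/n)$. General scores attain $\Delta/2$, the most that any sound method can.

### 3.3 Proof of Theorem 2

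The lower bounds use exponential scores, for which $\sigma$ cancels from the certificate.

**Lemma 4.** *Let $w_1,\dots,w_k$ be finitely supported nonnegative measures on $\mathbb R^d$. Suppose that for every $x\in S$,*
$$\int e^{\langle\xi,x\rangle-R\|\xi\|}\,dw_{y(x)}(\xi)>\sum_{j\ne y(x)}\int e^{\langle\xi,x\rangle+R\|\xi\|}\,dw_j(\xi). \tag{3}$$
*Then $R_{\rm cdf}(S,\sigma)\ge R$ for every $\sigma$.*

*Proof.* Set $e_\xi(z)=\exp(\langle\xi,z\rangle-\sigma^2\|\xi\|^2/2)$. By (2),
$$L_{R/\sigma}\big(\pm e_\xi(x+\sigma G)\big)=\pm e^{\langle\xi,x\rangle\mp R\|\xi\|}.$$
Let $g_i=\int\min(e_\xi,M)\,dw_i(\xi)$ and $h_i=\frac1k+\eta\big(g_i-\frac1k\sum_jg_j\big)$. For each $M$, a small enough $\eta>0$ makes $h$ a score function. Its margins satisfy $m_i\ge\eta(g_i-\sum_{j\ne i}g_j)$.

Apply superadditivity to the individual truncated exponentials. By monotone convergence, the resulting lower bound on $L_{R/\sigma}(Y_x)/\eta$ tends to the difference of the two sides of (3) as $M\to\infty$. Since $S$ is finite, one $M$ works for all $x$. ∎

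**Part (a).** Center the enclosing ball at the origin. For each $a\in S$, let $w_{y(a)}$ have mass $e^{-\tau\|a\|^2/2}$ at $\tau a$. Divide (3) by $e^{\tau\|x\|^2/2}$. The left side is at least $e^{-\tau RD}$, and the right side is at most $|S|\,e^{-\tau\Delta^2/2+\tau RD}$. If $R<\Delta^2/4D$, then (3) holds for large $\tau$.

**Part (b), lower bound.** For each $\xi$, let $v^A_\xi\in\mathbb R^S$ have entries $e^{\langle\xi,x\rangle-R\|\xi\|}$ on $A$ and $-e^{\langle\xi,x\rangle+R\|\xi\|}$ on $B$. Define $v^B_\xi$ with the classes exchanged. Condition (3) asks that the convex cone generated by these vectors meet the open positive orthant.

If it does not, the separation theorem gives a nonzero $p\in[0,\infty)^S$ whose inner product with every generator is nonpositive. Taking $\xi=0$ shows that $p$ gives equal mass to $A$ and $B$. Normalize its two restrictions to obtain $\mu$ and $\nu$. The remaining inequalities say that $|K_\mu(\xi)-K_\nu(\xi)|\le2R\|\xi\|$.

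Thus Lemma 4 applies whenever $2R<\inf\kappa$.

**Part (b), upper bound.** Fix $\mu,\nu$ and a radius $R>R':=\kappa(\mu,\nu)/2$. Put $r=R/\sigma$. We show that no score function certifies $R$ once $\sigma$ is large.

Let $\psi=(K_\nu-K_\mu)/2$. This function is smooth with bounded Hessian, and $|\psi(\xi)|\le R'\|\xi\|$. Let $P_x=\mathcal N(x,\sigma^2I)$. Define probability measures $Q_x$ by
$$dQ_x/dP_x\ \propto\ e^{\pm\psi(z/\sigma^2)},$$
with the plus sign on $A$ and the minus sign on $B$. Writing $\xi=z/\sigma^2$, we have $c_x\,dQ_x=e^{\pm\psi(\xi)+\langle\xi,x\rangle}dP_0$ for constants $c_x>0$. Consequently,
$$\sum_{a\in A}\mu(a)c_aQ_a=e^{(K_\mu(\xi)+K_\nu(\xi))/2}P_0=\sum_{b\in B}\nu(b)c_bQ_b. \tag{4}$$

We claim that, for large $\sigma$, every $x\in S$ and every measurable $E$ satisfy
$$Q_x(E)\ge\Psi_{-r}(P_x(E)). \tag{5}$$
Given (5), integration over level sets yields $\int m_{y(x)}\,dQ_x\ge L_r(Y_x)$. If all the certificates were positive, then $m_A=-m_B$ would have positive integral against the left side of (4) and negative integral against the right side. This is impossible.

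It remains to prove (5). By taking complements, it suffices to show that $\Psi_{-r}(p)\le Q_x(E)\le\Psi_r(p)$ when $p=P_x(E)=\Phi(-s)$ with $s\ge0$. Integrating $(\log\Phi)'$ gives
$$\log\frac{\Psi_r(p)}p\ge r\lambda(s)-\frac{r^2}2,\qquad \log\frac p{\Psi_{-r}(p)}\ge r\lambda(s).$$
So it is enough to prove
$$\big|\log(Q_x(E)/p)\big|\le r\lambda(s)-r^2/2. \tag{6}$$

Put $V=\pm\psi(G/\sigma+x/\sigma^2)$ and regard $E$ as an event for $x+\sigma G$. Then $Q_x(E)/p=\mathbb E[e^V\mid E]/\mathbb Ee^V$. Taylor's theorem gives
$$e^V=1+\langle v,G\rangle/\sigma+O(\sigma^{-2})\quad\text{in }L^1,$$
where $v=\pm\nabla\psi(0)$ has norm at most $R'$. In particular, $\mathbb Ee^V=1+O(\sigma^{-2})$. Choose $s_0\ge1$ with $(R-R')s_0\ge R'(\sqrt d+2)+1$.

*Suppose $s\le s_0$.* Among events of probability $p$, half-spaces maximize the conditional mean of a linear function. Hence $|\mathbb E[\langle v,G\rangle\mid E]|\le R'\lambda(s)$. The left side of (6) is therefore at most $R'\lambda(s)/\sigma+O(\sigma^{-2})$, uniformly in this range. Since $R'<R$ and $\lambda(s)\ge\lambda(0)>0$, (6) follows for large $\sigma$.

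*Suppose $s>s_0$.* Here we use $|V|\le\theta\|G\|+O(\sigma^{-2})$, where $\theta=R'/\sigma\le1$. Gaussian concentration gives $\mathbb Ee^{s\|G\|}\le e^{s\sqrt d+s^2/2}$. Also $p\ge\varphi(s)/(s+1)$, so $\log(1/p)\le s^2/2+2s$. By Jensen's inequality,
$$\mathbb E[e^{\theta\|G\|}\mid E]\le\big(\mathbb Ee^{s\|G\|}/p\big)^{\theta/s}\le e^{\theta(s+\sqrt d+2)},$$
and $\mathbb E[e^{-\theta\|G\|}\mid E]$ is at least the reciprocal of this bound. The left side of (6) is thus at most
$$R'(s+\sqrt d+2)/\sigma+O(\sigma^{-2})\le rs-1/\sigma+O(\sigma^{-2}),$$
uniformly in $s$. Since $s\le\lambda(s)$, (6) follows for large $\sigma$. This completes the proof of Theorem 2. ∎

## 4 Certifying with Finitely Many Samples

The scores in Lemma 4 can depend on very rare events. We now determine how much of their advantage remains when the distribution must be estimated.

Given $N$ samples and a failure probability $\alpha$, the procedure of [2] evaluates (1) on the empirical distribution with tolerance $\epsilon_N=\sqrt{\log(2/\alpha)/2N}$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] bounds the empirical distribution function within $\eta$ of the true one, except with probability $2e^{-2N\eta^2}$. With all sample values used as thresholds, the output is therefore:

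- at least $L_r^{2\epsilon_N}(Y)$ with probability at least $1-\alpha$;
- at most $L_r^{\epsilon_N/2}(Y)$ with probability at least $1-2(\alpha/2)^{1/4}$, which is about $0.7$ for $\alpha=0.001$.

So $N$ samples correspond to a tolerance of order $N^{-1/2}$. Throughout this section,
$$\epsilon=\Phi(-t),\qquad t\ge2.$$
Thus $t$ has order $\sqrt{\log N}$.

Let $\widetilde Y$ equal $-1$ with probability $\epsilon$ and have the law of $Y$ otherwise. Since $(p-\epsilon)_+\le(1-\epsilon)p$,
$$L_r^\epsilon(Y)\le L_r(\widetilde Y)\le1-2\Phi(r-t). \tag{7}$$
In particular, no radius above $\sigma t$ can be certified.

### 4.1 Voting at the same noise level

In the following theorem, voting is given *exact* probabilities, while the CDF method pays for sampling. The proof is in Appendix C.

**Theorem 5.** *Fix $\sigma>0$.*

*(a) Every data set satisfies*
$$R^\epsilon_{\rm cdf}\le\tfrac12(R_{\rm vote}+\sigma t).$$
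*Conversely, for each $w\in[0,t-1]$ there is a two-class data set with $R_{\rm vote}\le\sigma(w+1)$ and $R^\epsilon_{\rm cdf}\ge\sigma(w+t)/2$.*

*(b) Over all two-class data sets in all dimensions,*
$$\frac1{18\,\epsilon t}\le\sup_S\frac{R^\epsilon_{\rm cdf}(S,\sigma)}{R_{\rm vote}(S,\sigma)}\le\frac2{\epsilon t}.$$

Part (a) says that scores can close at most half of the gap between the best voting radius and the sampling ceiling $\sigma t$. This is attained up to an additive $\sigma/2$. Part (b) gives the ratio $\Theta(\sqrt{N/\log N})$.

### 4.2 Voting at a lower noise level

Write $v^{\langle\beta\rangle}=\operatorname{sign}(v)|v|^\beta$.

**Theorem 6.** *Let $h$ be a score function with any number of classes, and let $0<R<\sigma t$. Set*
$$\sigma'=\frac R{t+3},\qquad \rho=\frac{\sigma'}\sigma,\qquad \beta=\frac1{1-\rho^2},$$
*and define the hard classifier*
$$g(z)=\operatorname*{argmax}_iF_i(z),\qquad F_i(z)=\mathbb E\Big[m_i\big(z+\sigma\sqrt{1-\rho^2}\,G\big)^{\langle\beta\rangle}\Big].$$
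*For every $x\in\mathbb R^d$ and every class $i$,*
$$L^\epsilon_{R/\sigma}\big(m_i(x+\sigma G)\big)>0\quad\Longrightarrow\quad\mathbb P\big(g(x+\sigma'G)\ne i\big)<\epsilon.$$
*Consequently, every data set satisfies*
$$\sup_\sigma R^\epsilon_{\rm vote}\ \le\ \sup_\sigma R^\epsilon_{\rm cdf}\ \le\ \frac{t+3}{t-1/2}\,\sup_\sigma R^\epsilon_{\rm vote}. \tag{8}$$

The factor in (8) is $1+O(1/\sqrt{\log N})$, independently of the dimension and the number of classes. Since the conversion is pointwise, it also transfers certified accuracy on any test distribution.

The classifier $g$ performs part of the smoothing internally and leaves the rest to the vote. Internal averaging uses a narrower Gaussian, which sees less of the tails. Raising the margins to the power $\beta$ compensates for this.

### 4.3 Proof of Theorem 6

Put $\bar\rho=\sqrt{1-\rho^2}$. The compensation just described is the content of the next lemma, which we prove in Appendix D.

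**Lemma 7.** *Let $0<\rho<1$ and $\beta=1/\bar\rho^2$. If $u:\mathbb R\to\mathbb R$ is bounded and nondecreasing, and $\mathbb Eu(Z)>0$, then*
$$\mathbb E\,u(\bar\rho Z+2\rho^2)^{\langle\beta\rangle}>0.$$

We also use Borell's inequality [16] in the following form. Let $G_1,G_2$ be independent standard Gaussian vectors, and let $Z_1,Z_2$ be independent standard Gaussian scalars. If $E,K\subset\mathbb R^d$ have standard Gaussian measures at most $\Phi(v)$ and $\Phi(w)$, then
$$\mathbb P(G_1\in E,\ \rho G_1+\bar\rho G_2\in K)\le\mathbb P(Z_1\le v,\ \rho Z_1+\bar\rho Z_2\le w).$$

Since $m_i+m_j\le0$ for $j\ne i$, we have $F_i+F_j\le0$. Thus $F_i(z)>0$ implies $g(z)=i$. Suppose for a contradiction that $F_i(x+\sigma'G_1)\le0$ on a set $E$ of Gaussian measure exactly $\epsilon$.

Let $G=\rho G_1+\bar\rho G_2$ and $Y=m_i(x+\sigma G)$. Let $Q$ denote probability conditional on $G_1\in E$. By the definition of $F_i$,
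$$\mathbb E_Q\,Y^{\langle\beta\rangle}\le0. \tag{9}$$

We first show that, for every set $K$ and every $w\ge-t$,
$$\mathbb P(G\in K)\le\Phi(w)\quad\Longrightarrow\quad Q(G\in K)\le\Phi(b),\qquad b=\frac{w+\rho(t+1)}{\bar\rho}. \tag{10}$$
Let $W$ have the law of $-t-Z_1$ conditional on $Z_1\le-t$. Since $\lambda(s)\ge t$ for $s\ge t$, we have $\mathbb P(W>v)\le e^{-tv}$. Borell's inequality and the concavity of $\log\Phi$ give
$$Q(G\in K)\le\mathbb E\,\Phi\Big(b+\frac\rho{\bar\rho}(W-1)\Big)\le\Phi(b)\,\mathbb Ee^{\theta(W-1)},\qquad\theta=\frac\rho{\bar\rho}\lambda(-b).$$
Now $-b\le t(1-\rho)/\bar\rho$. Also $\rho<t/(t+3)$, so $\rho/\bar\rho\le t/\sqrt{6t+9}\le t/4$. Therefore
$$\theta\le\frac{\rho t}{1+\rho}+\frac\rho{\bar\rho}\le\frac{3t}4.$$
It follows that $\mathbb Ee^{\theta W}\le(1-\theta/t)^{-1}\le e^{2\theta/t}\le e^\theta$. This proves (10).

Choose a nondecreasing $u$ such that $u(Z)$ has the law of $\widetilde Y$. For $s\in[-1,1)$, write $\mathbb P(\widetilde Y\le s)=\Phi(w)$. Then $w\ge-t$ and $\mathbb P(Y\le s)\le\Phi(w)$. By (10),
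$$Q(Y\le s)\le\mathbb P\big(u(\bar\rho Z-\rho(t+1))\le s\big).$$
So, under $Q$, the variable $Y$ stochastically dominates $u(\bar\rho Z-\rho(t+1))$.

Let $r=R/\sigma=\rho(t+3)$, and note that $r\ge\rho(t+1)+2\rho^2$. By (7) and (2), $\mathbb Eu(Z-r)>0$. Lemma 7, applied to $u(\cdot-r)$, now gives
$$\mathbb E_Q\,Y^{\langle\beta\rangle}\ge\mathbb E\,u(\bar\rho Z-\rho(t+1))^{\langle\beta\rangle}\ge\mathbb E\,u(\bar\rho Z+2\rho^2-r)^{\langle\beta\rangle}>0.$$
This contradicts (9) and proves the implication.

Finally, $\log\big(\Phi(-t+\tfrac12)/\Phi(-t)\big)\ge\tfrac12(t-\tfrac12)>\log2$. Hence $g$ certifies a radius of at least $\sigma'\Phi^{-1}(1-2\epsilon)\ge\sigma'(t-\frac12)$ at tolerance $\epsilon$. This gives (8). ∎

**Other estimators.** The upper bounds in Theorem 5 and the implication in Theorem 6 use only the condition $L_r(\widetilde Y)>0$. They therefore apply to any procedure that sees only $N$ independent margin values and issues a false certificate with probability at most $\alpha$ for every base classifier.

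Indeed, suppose such a procedure certifies $R$ with probability at least $1/2$ under the law of $Y$. It then does so with probability at least $(1-\epsilon)^N/2$ under the law of $\widetilde Y$. The latter law is realized by a margin that is a monotone function of one coordinate, for which the CDF bound is attained at distance $R$. Thus $L_{R/\sigma}(\widetilde Y)>0$ whenever $(1-\epsilon)^N>2\alpha$.

## 5 Confidence Measures

We have used the margin as the measure of confidence. The other measure in [2] is the prediction score $h_i$, which certifies a label when its average stays above $1/2$. For two classes the measures are equivalent. In general $2h_i-1\le m_i$, so our upper bounds and the conversion in Theorem 6 also apply to prediction scores.

Theorem 2(a) does not extend to them. As $\sigma$ grows, the Gaussians around three differently labelled points merge in total variation. The three corresponding scores then cannot all have averages above $1/2$. The choice between the two measures makes a small difference in the experiments of [2], but here it decides whether a large-noise certificate exists.

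## 6 Conclusion

At a prescribed noise level, the distribution of confidence scores can certify radii that no voting classifier approaches. With exact distributions, a positive radius survives arbitrarily large noise. With finite samples, the advantage can still be polynomial in their number. When the noise level can be lowered, an explicit hard classifier recovers the radius asymptotically.

These results concern unrestricted base classifiers. We have not shown that training finds the scores we construct, and the examples in Theorem 5 have very high dimension. Theorem 6 counts evaluations of $g$, each of which contains an expectation. Its factor also converges slowly: it is about $2.75$ at the tolerance used in [2].

## 7 Broader Impact

Comparisons between certification methods should state whether the network and the noise level are held fixed, since the conclusion can depend on both. The scores constructed here are chosen for their certificates and should not be read as calibrated probabilities.

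## A Proof of Theorem 1

The maximum-margin half-space gives the lower bound at every $\sigma$. For the upper bound, average the voting probabilities over $\mu$ and $\nu$. With $\gamma_\sigma=\mathcal N(0,\sigma^2I)$, this gives
$$2\Phi(R_{\rm vote}/\sigma)-1\le\operatorname{TV}(\mu*\gamma_\sigma,\nu*\gamma_\sigma). \tag{11}$$
The density of $a/\sigma+G$ relative to $\gamma_1$ is $1+\langle a,z\rangle/\sigma+O(\sigma^{-2})$ in $L^1(\gamma_1)$. The right side of (11) is therefore
$$\frac{\|\bar\mu-\bar\nu\|}{\sqrt{2\pi}\,\sigma}+O(\sigma^{-2}),$$
where bars denote means. Hence $R_{\rm vote}\le\frac12\|\bar\mu-\bar\nu\|+O(1/\sigma)$. Choose the means to be the closest points of the two convex hulls. ∎

## B Proof of Proposition 3

**(a)** Let $e$ be a unit vector along the line. As $\tau\to\infty$, the ratio $K_\mu(\tau e)/\tau$ tends to the largest value of $\langle e,\cdot\rangle$ on the support of $\mu$. The corresponding limit for $\nu$ differs from it by at least $\Delta$. So $\kappa(\mu,\nu)\ge\Delta$, and Theorem 2(b) gives the lower bound. Soundness of the certificate gives the upper bound.

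**(b)** Scale so that $D=1$. Then $\Delta^2/2=1-\cos(\pi/n)$. By Theorem 2, it suffices to show that $\kappa(\mu,\nu)\le1-\cos(\pi/n)$ for the uniform measures.

Let $T_n$ be the Chebyshev polynomial, and let $x_1(c)\ge\dots\ge x_n(c)$ be the roots of $T_n(x)=c$ for $c\in[-1,1]$. The projections of $A$ and $B$ on any unit vector are the roots for $c$ and $-c$, respectively, for some $c$.

Fix $\tau>0$ and put $M(c)=\sum_je^{\tau x_j(c)}$. For $|c|<1$, the roots are simple and $x_j'=1/T_n'(x_j)$. Thus
$$M'(c)=\tau x_1'e^{\tau x_1}H(\tau),\qquad H(\tau)=\sum_j\frac{T_n'(x_1)}{T_n'(x_j)}e^{-\tau(x_1-x_j)}.$$
By partial fractions, the Laplace transform of $H$ is
$$\frac{T_n'(x_1)}{T_n(x_1+p)-c}=\frac1p\prod_{j\ge2}\frac{x_1-x_j}{p+x_1-x_j}.$$
So $H$ is the distribution function of a sum of independent exponential variables, and $0\le H\le1$. It follows that $0\le(\log M)'\le\tau x_1'$. Integrating gives
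$$|\log M(c)-\log M(-c)|\le\tau\big(x_1(1)-x_1(-1)\big)=\tau\big(1-\cos(\pi/n)\big),$$
as required.

**(c)** Suppose a radius $R>0$ is certified. Parametrize the line by arc length, and put
$$u_\pm(x)=\sigma\Phi^{-1}\big(\mathbb P(m_A(x+\sigma G)=\pm1)\big).$$
By (2), $u_+-u_-$ exceeds $2R$ on $A$ and is below $-2R$ on $B$. Both functions are finite, smooth and 1-Lipschitz [20]. Also $u_++u_-\le0$, so each is negative at some data point. Hence $u_\pm\le\sigma$ on the segment spanned by $S$, whose length is at most $\sigma$.

For $u=u_\pm$, the function $\log\Phi(u(x)/\sigma)+x^2/2\sigma^2$ is the logarithm of a Laplace transform, and so is convex. Since $\log\Phi$ is concave, on the segment we get
$$u''\ge-\frac1{\sigma\lambda(-u/\sigma)}\ge-\frac1{\sigma\lambda(-1)}\ge-\frac4\sigma.$$
Together with $|u'|\le1$, this gives $\int|u''|\le2+8=10$.

By the mean value theorem, $(u_+-u_-)'$ takes values alternately above $4R/\Delta$ and below $-4R/\Delta$ in the $n-1$ gaps. Its variation is therefore at least $8R(n-2)/\Delta$. It is also at most $20$, which proves the bound. ∎

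## C Proof of Theorem 5

**Upper bounds.** Suppose $L_r^\epsilon(Y)>0$, and put $q=\Psi_r(\epsilon)=\Phi(r-t)$. Apply (2) to $\widetilde Y$. The first integral is at most both $\mathbb EY^+$ and $\Psi_{-r}(\mathbb P(Y>0))$. For the second integral, concavity gives $\Psi_r(\epsilon+(1-\epsilon)p)\ge q+(1-q)p$. By (7),
$$\min\big\{\mathbb EY^+,\ \Psi_{-r}(\mathbb P(Y>0))\big\}>q+(1-q)\,\mathbb EY^-. \tag{12}$$

In particular, $\mathbb P(Y>0)>\Phi(2r-t)$. Voting with $\operatorname{argmax}_i h_i$ therefore certifies radius $\sigma(2r-t)$. This proves the upper bound in (a).

For (b), (12) and $\mathbb E|Y|\le1$ imply that $\mathbb EY^-<1/2$. Hence $\mathbb EY>q(1-\mathbb EY^-)>q/2$. A random vote drawn from $h$ is then correct with probability at least $1/2+q/4$, so $R_{\rm vote}\ge\sigma q/2$. Since $r<t$, we also have $q\ge r\varphi(t)\ge rt\epsilon$. The upper bound in (b) follows.

**Examples.** By scaling, take $\sigma=1$. Fix $p\in(\epsilon,1)$. We construct data sets in dimensions $d\to\infty$ with
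$$\limsup R_{\rm vote}\le\Phi^{-1}\Big(\frac{1+p}2\Big),\qquad\liminf R^\epsilon_{\rm cdf}\ge\frac{t+\Phi^{-1}(p-\epsilon)}2. \tag{13}$$

Set $\ell=\sqrt{2\log d}$, $\eta=\ell^{-1/2}$, $b=\Phi^{-1}(p)$ and $a=\ell+b$. Let $A=\{ae_1,\dots,ae_d\}$ and $B=-A$. Use the margin
$$m_A(z)=\mathbf 1\{\max_jz_j>\ell+\eta\}-\mathbf 1\{\min_jz_j<-\ell-\eta\}.$$
At $x=ae_1$, the first coordinate exceeds $\ell+\eta$ with probability tending to $p$. It falls below $-\ell-\eta$ with probability tending to zero. The probability that any other coordinate exceeds $\ell+\eta$ in absolute value is at most $2e^{-\ell\eta}$, which tends to zero.

By symmetry, $\mathbb P(Y_x=1)\to p$ and $\mathbb P(Y_x=-1)\to0$ at every data point. Thus
$$L_r^\epsilon(Y_x)\to\Psi_{-r}(p-\epsilon)-\Psi_r(\epsilon),$$
which proves the second part of (13).

For the first part we use a truncated second moment, as in [15]. Let $\mu,\nu$ be uniform. Relative to $\gamma_1$, the densities of $\mu*\gamma_1$ and $\nu*\gamma_1$ are at least $W(z)$ and $W(-z)$, where
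$$W(z)=\frac1d\sum_je^{az_j-a^2/2}\,\mathbf 1\{z_j\le\ell-\eta\}.$$
Under $\gamma_1$,
$$\mathbb EW=\Phi(-b-\eta)\to1-p,\qquad\operatorname{Var}W\le\frac1de^{a(\ell-\eta)-a^2/2}=e^{-b^2/2-a\eta}\to0.$$
The overlap of the two densities is therefore at least $1-p-o(1)$. Their total variation distance is at most $p+o(1)$, and (11) completes the proof of (13).

For (a), take $p$ slightly larger than $\epsilon+\Phi(w)$. We have $\epsilon\le\Phi(-w-1)<\Phi(-w)/3$, so we can keep $(1+p)/2<\Phi(w+1)$. Now (13) gives the claim for large $d$.

For (b), take $p=3\epsilon$. Since $\epsilon<0.023$ and $\varphi\ge0.39$ on $[0,0.1]$, the first bound in (13) is at most $4\epsilon$. Integrating $(\log\Phi)'$ from $-t$ to $\Phi^{-1}(2\epsilon)$ gives
$$t+\Phi^{-1}(2\epsilon)\ge\frac{\log2}{t+1}\ge\frac{2\log2}{3t}.$$
The supremum of the ratio is thus at least $\log2/(12\epsilon t)>1/(18\epsilon t)$. ∎

## D Proof of Lemma 7

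Put $a=\rho^2$, so that $1/\beta+a=1$. Let $\omega(z)=\varphi(z)e^{2az}$. Then $\omega^\beta$ is proportional to the density of $\bar\rho Z+2\rho^2$. We must show that
$$\|u^+\omega\|_\beta>\|u^-\omega\|_\beta,$$
where the norms are taken with respect to Lebesgue measure.

The claim is immediate if $u\ge0$. Otherwise, choose $z_0$ with $u\le0$ to its left and $u\ge0$ to its right. Let $C=\max(e^{z_0},e^{2z_0})$. Since $\int u^+\varphi>\int u^-\varphi$, it suffices to prove
$$\|u^-\omega\|_\beta\le C^a\int u^-\varphi,\qquad\|u^+\omega\|_\beta\ge C^a\int u^+\varphi. \tag{14}$$

**The negative part.** We have $\lambda(-z)\le1-z\le e^{-z}$ for $z\le0$, and $\lambda(-z)\le1$ for $z\ge0$. So, whenever $z\le w\le z_0$,
$$\varphi(z)e^{2z}\le\lambda(-z)e^{2z}\,\Phi(w)\le C\,\Phi(w).$$
Since $\omega^\beta=\varphi\cdot(\varphi e^{2z})^{\beta-1}$, it follows that $\|\mathbf 1_{(-\infty,w]}\,\omega\|_\beta\le C^a\Phi(w)$. The function $u^-$ is nonincreasing and vanishes to the right of $z_0$. Almost everywhere, it is therefore a nonnegative mixture of these indicators. Minkowski's inequality gives the first bound in (14).

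**The positive part.** For any $j\ge0$ with $\int_{z_0}^\infty j\le1$, Hölder's inequality gives
$$\|u^+\omega\|_\beta\ge\int_{z_0}^\infty u^+(z)\,\varphi(z)\,\big(j(z)e^{2z}\big)^a\,dz. \tag{15}$$
If $z_0\ge0$, take $j(z)=e^{-2(z-z_0)}$. Then $j(z)e^{2z}=C$, and the second bound in (14) follows.

If $z_0<0$, take $j(z)=e^{-2|z|}$. The last factor in (15) becomes $e^{4a\min(z,0)}$. Both this function and $u^+$ are nondecreasing. Apply Chebyshev's association inequality and then Jensen's inequality, under the law of $Z$ given $Z>z_0$. This yields
$$\|u^+\omega\|_\beta\ge\exp\big(4a\,\mathbb E[\min(Z,0)\mid Z>z_0]\big)\int u^+\varphi.$$
Given $Z>z_0$, the probability that $Z<0$ is at most $1/2$. Given $z_0<Z<0$, the mean of $Z$ is at least $z_0/2$, because $\varphi$ increases on that interval. The conditional expectation above is therefore at least $z_0/4$. The exponential factor is at least $e^{az_0}=C^a$, which completes the proof of (14). ∎
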